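# On Self-Penalization under Dependence: Rough Signals Reject Their Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression with learned coordinate weights gives noise variables weight exactly zero without a sparsity penalty, provided the noise is independent of the signal variables. We ask whether there are regression functions for which dependence does not matter. For the Laplace kernel there are, and they are functions that the kernel fits badly. Suppose the regression function is rough jointly in its arguments, for example because it jumps across an oblique surface. Then, under every smooth positive density on the cube and for a small ridge, one run of gradient flow reaches exactly the relevant variables in finite time with high probability. No incoherence or irrepresentable condition is needed. Conversely, every centered function inside the RKHS has a design on which a false positive is kept. With one relevant variable, global minimizers select correctly under all designs if and only if the regression function is **not** in the RKHS. For the Gaussian kernel, every non-entire regression function is defeated by arbitrarily weak dependence.

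## 1 Introduction

When we predict a response $Y$ from features $X\in[0,1]^p$, the hardest features to discard are the *proxies*. These add nothing once the relevant features are known, but they are correlated with them. The Lasso discards proxies only under an irrepresentable condition on the design (Zhao and Yu, 2006).

Jordan, Liu and Ruan (2021) found a source of sparsity that involves no $\ell_1$ penalty. For $q\in\{1,2\}$, let $H_\beta$ be the reproducing kernel Hilbert space (RKHS) on $[0,1]^p$ with kernel $k_\beta(x,x')=\exp(-\sum_j\beta_j|x_j-x_j'|^q)$. Consider

$$
\min_{\beta\in[0,M]^p}F_n(\beta),\qquad F_n(\beta)=\min_{g\in H_\beta}\ \frac12\widehat{\mathbb E}\big[(Y-g(X))^2\big]+\frac\lambda2\|g\|_\beta^2, \tag{1}
$$

where $\widehat{\mathbb E}$ averages over $n$ independent observations. They showed that gradient flow on (1) sets the weights of noise variables exactly to zero, and called this *self-penalization*. In their theorem a variable counts as noise only if it is independent of the signal variables, so the theorem says nothing about proxies. They note that even with two dependent covariates, an example in which the proxy survives is hard to find numerically.

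One could look for a condition on the design that controls proxies. We put the question the other way around:

> Which regression functions are self-penalizing under *every* design?

An example shows the shape of the answer. Take $q=1$ and $M=1$. Let $X_1$ be uniform on $[0,1]$, and let $X_2\in\{0,1\}$ satisfy $\mathbb P(X_2=1\mid X_1)=\frac18+\frac34X_1$, so that the correlation is about $0.43$. For small $\lambda$ and large $n$, the following hold with high probability.

- If $Y=X_1-\frac12$, every minimizer of (1) has $\beta_2>0$.
- If $Y=\operatorname{sign}(X_1-\frac12)$, every minimizer has $\beta_2=0$. This remains true when $\frac18+\frac34X_1$ is replaced by any smooth function of $X_1$ with values in $(0,1)$.

The second signal succeeds because it lies outside the RKHS. Its residual oscillates on a scale so short that the conditional law of the proxy is nearly constant, and the proxy then behaves like independent noise.

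Section 2 gives the assumptions and Section 3 the results. Section 4 proves the population bounds. Section 5 applies them to the empirical gradient flow and to global minimizers. Section 6 proves the converses, and Section 7 discusses related work.

### 1.1 Notation

| Symbol | Meaning |
|---|---|
| $I$, $S$ | $[0,1]$, and the relevant set $\{1,\dots,s\}$ with $1\le s<p$ |
| $X=(U,W)$, $\beta=(a,b)$ | the split into coordinates in $S$ and outside $S$ |
| $\lvert b\rvert_r$, $\lVert v\rVert_r$ | the $\ell_r$ norm of a vector, the Lebesgue $L^r$ norm of a function |
| $\partial_A$, $D$ | $\prod_{k\in A}\partial/\partial u_k$ for $A\subseteq S$, and $\partial_S$ |
| $\mathbb H$ | $H^1(I)^{\otimes s}$, with $\lVert v\rVert_{\mathbb H}^2=\sum_{A\subseteq S}\lVert\partial_Av\rVert_2^2$ |
| $\lVert v\rVert_-^2$ | the lower-order part $\sum_{A\subsetneq S}\lVert\partial_Av\rVert_2^2$ |
| $\mathcal K_\delta$, $\kappa_a$ | $[\delta,M]^s$ for $0<\delta\le M$, and $\prod_{k\in S}(2a_k)^{-1}$ |

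Inside an expectation, a prime denotes evaluation at an independent copy of the data.

## 2 Problem Setup

Let $Q$ be the law of $(X,Y)$, let $F$ be the population version of (1), and put $\mathcal B=[0,M]^p$. A point $\beta$ is *stationary* if $-\nabla F_n(\beta)$ lies in the normal cone $N_{\mathcal B}(\beta)$. The *gradient flow* from $\beta^0$ solves

$$
\dot\beta(t)\in-\nabla F_n(\beta(t))-N_{\mathcal B}(\beta(t)),\qquad\beta(0)=\beta^0. \tag{2}
$$

Since $\nabla F_n$ is Lipschitz on $\mathcal B$, this inclusion has a unique Lipschitz solution on $[0,\infty)$, and $F_n(\beta(t))\le F_n(\beta^0)$ for all $t$ (Jordan et al., 2021, Appendix B).

**Assumption 1** (Signal). We have $|Y|\le M_Y$, $\mathbb E[Y]=0$ and $\mathbb E[Y\mid X]=f^*(U)$. The function $f^*$ is not a.e. equal to a function of fewer than $s$ of its arguments. The vector $U$ has a strictly positive density $\rho\in C^1(I^s)$.

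**Assumption 2** (Design). Let $\mathsf m$ be the law of $W$. No coordinate of $W$ is constant. The conditional law of $W$ given $U=u$ is $\pi_w(u)\,\mathsf m(dw)$, where $\pi$ is jointly measurable and

$$
\pi_w(u)\ge\underline\pi>0,\qquad\sup_w\|\pi_w\|_{C^{s+1}(I^s)}<\infty .
$$

**Remark.** These assumptions put no bound on the strength of the dependence. They allow every smooth positive density on the cube, including a truncated Gaussian with any nonsingular covariance. They also allow discrete $W$. The centering of $Y$ is used only in Theorem 2A and its corollary.

## 3 Main Results

For $q=1$ and $a\in(0,M]^s$, the space $H_a$ is $\mathbb H$ with an equivalent norm. Our first result concerns signals that miss this space by a definite margin. Define the mixed difference

$$
\Delta_tv(u)=\sum_{\sigma\in\{0,1\}^s}(-1)^{s-|\sigma|_1}v(u+t\sigma),\qquad u\in[0,1-t]^s .
$$

**Definition 1** (Rough signal). The function $f^*$ is *rough of order* $\alpha\in(0,s)$ if there are $c_0,C_0>0$ such that:

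1. $f^*$ is the restriction of some $\bar f\in L^2(\mathbb R^s)$ whose Fourier transform satisfies $\int_{|\omega|_2>r}|\mathcal F\bar f|^2\le C_0r^{-2\alpha}$ for $r\ge1$.
2. $\|\Delta_tf^*\|_2\ge c_0t^\alpha$ for all small $t>0$.

The following examples are verified in Appendix B. We call a vector *oblique* if none of its $s$ coordinates is zero.

**Example 1** (Jumps). A bounded function of bounded variation is rough of order $\frac12$ if it jumps across a piece of $C^1$ surface with an oblique normal. This covers classification with a smooth decision boundary that is oblique somewhere, with labels flipped at a constant rate below $\frac12$.

**Example 2** (Kinks). For $s\ge2$, a continuous piecewise affine function, such as a ReLU network, is rough of order $\frac32$ if one of its creases inside the cube has an oblique normal.

**Theorem 1A.** *Let $q=1$, let Assumptions 1 and 2 hold, and let $f^*$ be rough of order $\alpha$. There is $r_0>0$ with the following property. For each $\beta^0\in(0,r_0]^p$ there are $\lambda_0,c,C>0$, independent of $n$ and $\lambda$, such that for $\lambda\le\lambda_0$, with probability at least $1-Ce^{-cn\lambda^6}$,*

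$$
\operatorname{supp}\beta(t)=S\qquad\text{for all }t\ge C\lambda^{-\alpha/s},
$$

*and every global minimizer of $F_n$ has support $S$.*

**Remark.** Theorem 1B of Jordan et al. (2021) starts the flow at zero, assumes independence and a main effect, and concludes that the support is a nonempty subset of $S$. For rough signals, Theorem 1A needs neither assumption. It finds all of $S$ in one run, with no threshold or test. It gives selection consistency whenever $\lambda_n\to0$ and $n\lambda_n^6\to\infty$.

With one relevant variable, global minimizers need no margin.

**Theorem 1B.** *Let $q=s=1$, let Assumptions 1 and 2 hold, and suppose $f^*\notin\mathbb H$. There are $\lambda_0,c,C>0$ such that for $\lambda\le\lambda_0$, with probability at least $1-Ce^{-cn\lambda^6}$, every global minimizer of $F_n$ has support $S$.*

For the converses we use binary proxies. Given a polynomial $\phi$ with $\|\phi\|_\infty<1$ on $I^s$, a *$\phi$-proxy* is a variable with values in $\{0,1\}$ that equals $1$ with conditional probability $(1+\phi(U))/2$ given $(U,Y)$. A vector of conditionally independent proxies satisfies Assumption 2.

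**Definition 2** (Failure). *Selection fails* if for every $\beta^0\in(0,M]^p$ there are $\lambda_0,c,C>0$ with the following property. For $\lambda\le\lambda_0$, with probability at least $1-Ce^{-cn\lambda^6}$, every stationary point $\beta$ with $F_n(\beta)\le F_n(\beta^0)$ has $\operatorname{supp}\beta\not\subseteq S$.

This covers the global minimizers and every stationary point that a descent method can reach from $\beta^0$.

**Theorem 2A.** *Let $q=1$, let $(U,Y)$ satisfy Assumption 1, and suppose $f^*\in\mathbb H$. There is a polynomial $\phi$ such that selection fails when $W$ is a single $\phi$-proxy.*

**Corollary 1.** *Let $q=s=1$, and fix a law of $(U,Y)$ satisfying Assumption 1. The conclusion of Theorem 1B holds for every $W$ allowed by Assumptions 1 and 2 if and only if $f^*\notin H^1(I)$.*

For the Gaussian kernel, leaving the RKHS has the opposite effect.

**Theorem 2B.** *Let $q=2$, let $(U,Y)$ satisfy Assumption 1, and suppose $f^*$ is not a.e. the restriction of an entire function. For every $\varrho\in(0,1]$, selection fails when $W$ consists of $s$ conditionally independent proxies with $\phi_k(u)=\varrho(u_k-\frac12)$.*

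### 3.1 Proof outline

Theorem 1A follows the invariant-set scheme of Jordan et al. (2021). Their gradient bound comes from factorizing an expectation by independence. We replace that factorization by three steps.

- If the RKHS norm of the fit is carried by its top derivative $Df$, then multiplication by $\pi_w$ acts on the fit almost as a self-adjoint operator. The gradient in a noise coordinate becomes the integral of a positive function (Section 4.2).
- Fits of rough signals have this property as $\lambda\to0$ (Section 4.3).
- Positivity of the radial derivative in $b$ extends to a neighborhood of $b=0$ whose size does not depend on $\lambda$ (Section 4.4).

A sublevel set of $F_n$ then keeps the weights in $S$ away from zero, while $|b|_2$ decreases to zero in finite time.

## 4 Roughness as a Substitute for Independence

In this section $c$ and $C$ depend only on $Q$ and $M$, and $C_\delta$ may also depend on $\delta$. The symbol $o(\cdot)$ and the words "small $\lambda$" refer to $\lambda\to0$ with $\delta$ and any auxiliary parameters fixed. They are uniform over $a\in\mathcal K_\delta$ and over $b,w,w'$. It is important that $c$ and $C$ do not depend on $\delta$.

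### 4.1 Basic identities

Up to a constant, $F(\beta)$ equals

$$
\mathcal E(\beta)=\min_{g\in H_\beta}\ \frac12\mathbb E[(f^*-g)^2]+\frac\lambda2\|g\|_\beta^2 .
$$

Let $g_\beta$ be the minimizer and $z_\beta=f^*-g_\beta$. The operator $T_\beta y=\mathbb E[k_\beta(\cdot,X)y(X)]$ satisfies $\langle T_\beta y,v\rangle_\beta=\mathbb E[yv]$. The normal equation is

$$
\mathbb E[z_\beta v]=\lambda\langle g_\beta,v\rangle_\beta\quad(v\in H_\beta),\qquad\text{equivalently}\qquad(T_\beta+\lambda)z_\beta=\lambda f^* . \tag{3}
$$

Hence

$$
\mathcal E(\beta)=\frac\lambda2\mathbb E[f^*(T_\beta+\lambda)^{-1}f^*]=\max_y\Big\{\mathbb E[yf^*]-\frac1{2\lambda}\mathbb E[y(T_\beta+\lambda)y]\Big\},
$$

with the maximum attained at $z_\beta$. Differentiating the first expression and testing the second with $z_\beta$ give

$$
\partial_{\beta_j}F(\beta)=\frac1{2\lambda}\mathbb E\big[z_\beta z_\beta'\,k_\beta(X,X')\,|X_j-X_j'|^q\big], \tag{4}
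$$

$$
\mathcal E(\tilde\beta)-\mathcal E(\beta)\ge\frac1{2\lambda}\mathbb E\big[z_\beta z_\beta'\,(k_\beta-k_{\tilde\beta})(X,X')\big]. \tag{5}
$$

Formula (4) is, up to normalization, Proposition 4 of Ruan et al. (2021). One may replace $z_\beta$ in it by $Y-g_\beta$, and in that form it also holds for the empirical distribution.

The space $H_\beta$ is a tensor product of one-dimensional spaces $H_t$, where $H_0$ consists of the constants. For $q=1$ and $t>0$, integration by parts against the kernel shows that $H_t=H^1(I)$ with

$$
\langle v,y\rangle_t=\frac{v(0)y(0)+v(1)y(1)}2+\frac t2\int vy+\frac1{2t}\int v'y' . \tag{6}
$$

So for $q=1$ the norms $\|\cdot\|_a$, $a\in\mathcal K_\delta$, are equivalent to $\|\cdot\|_{\mathbb H}$ up to $C_\delta$. For both values of $q$ we have $\|v\|_\infty\le\|v\|_t$ and $\|v'\|_2^2\le2t\|v\|_t^2$. Tensorizing gives, for all $(a,b)\in\mathcal B$,

$$
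\|\partial_Av\|_2^2\le\prod_{k\in A}(2a_k)\,\|v\|_a^2,\qquad\|g(\cdot,w)\|_a\le\|g\|_{(a,b)} . \tag{7}
$$

From now on we write $f=f_a=g_{(a,0)}$ and $z=f^*-f$. Both are functions of $u$ alone. For a bounded function $m(u)$, put $\psi[m]=\lambda^{-1}T_{(a,0)}(mz)\in H_a$. By (3) and the reproducing property,

$$
\langle\psi[m],v\rangle_a=\langle f,mv\rangle_a\qquad\text{whenever }v,\,mv\in H_a, \tag{8}
$$

$$
\mathbb E\big[zz'\,k_a(U,U')\,m(U)\tilde m(U')\big]=\lambda^2\langle\psi[m],\psi[\tilde m]\rangle_a . \tag{9}
$$

We abbreviate $\psi_w=\psi[\pi_w]$. For the rest of Section 4, $q=1$ and Assumptions 1 and 2 hold.

### 4.2 Escaping fits are self-penalizing

**Definition 3** (Escape). The fits *escape* if $\|f\|_-=o(\|f\|_{\mathbb H})$ for every $\delta$.

**Lemma 1** (Localization). *For $a\in\mathcal K_\delta$, $v,y\in\mathbb H$ and $m_1,m_2\in C^{s+1}(I^s)$,*

$$
\Big|\langle m_1v,m_2y\rangle_a-\kappa_a\int m_1m_2\,Dv\,Dy\Big|\le C_\delta\|m_1\|_{C^{s+1}}\|m_2\|_{C^{s+1}}\|v\|_-^{1/2}\|v\|_{\mathbb H}^{1/2}\|y\|_{\mathbb H}.
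$$

*Proof.* The boundary term in (6) equals $\int vy+\int(x-\frac12)(v'y+vy')$. Tensorizing and applying the Leibniz rule, we get

$$
\langle m_1v,m_2y\rangle_a=\sum_{A,B\subseteq S}\int\gamma_{AB}\,\partial_Av\,\partial_By,
$$

where $\gamma_{SS}=\kappa_am_1m_2$ and $\|\gamma_{AB}\|_{C^1}\le C_\delta\|m_1\|_{C^{s+1}}\|m_2\|_{C^{s+1}}$. The terms with $A\ne S$ satisfy the bound by Cauchy–Schwarz.

Suppose $A=S$ and $B\neq S$. Choose $k\notin B$, and put $v_1=\partial_{S\setminus\{k\}}v$ and $y_1=\gamma_{SB}\partial_By$. On almost every line in direction $k$, both functions lie in $H^1(I)$. On such a line, integration by parts and the inequality $\|v_1\|_\infty^2\le C\|v_1\|_2\|v_1\|_{H^1}$ give

$$
\Big|\int v_1'y_1\Big|\le2\|v_1\|_\infty\|y_1\|_\infty+\|v_1\|_2\|y_1'\|_2\le C\|v_1\|_2^{1/2}\|v_1\|_{H^1}^{1/2}\|y_1\|_{H^1}.
$$

Integrate over the other coordinates, using Hölder's inequality with exponents $4,4,2$. ∎

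The next result does the work that independence does in Jordan et al. (2021).

**Proposition 1.** *Suppose the fits escape. Then, for small $\lambda$ and $a\in\mathcal K_\delta$,*

$$
\|\psi_w-\pi_wf\|_a=o(\|f\|_a),\qquad\|\psi_w\|_a\le C\|f\|_a . \tag{10}
$$

*Moreover, for every bounded measurable $G\ge0$ and every $b\in[0,M]^{p-s}$,*

$$
\mathbb E\big[zz'\,k_a(U,U')\,G(W,W')\big]\ge\tfrac12\underline\pi^2\lambda^2\|f\|_a^2\;\mathbb E[G(W,W')], \tag{11}
$$

$$
F(a,b)-F(a,0)\ge c\lambda\|f\|_a^2\,|b|_1 . \tag{12}
$$

*Proof.* By (8), $\langle\psi_w-\pi_wf,v\rangle_a=\langle f,\pi_wv\rangle_a-\langle\pi_wf,v\rangle_a$. Lemma 1 gives both terms the same leading part, so their difference is $o(\|f\|_a)\|v\|_a$. This is the first claim in (10).

Applying Lemma 1 again, we obtain

$$
\langle\psi_w,\psi_{w'}\rangle_a=\kappa_a\int\pi_w\pi_{w'}(Df)^2+o(\|f\|_a^2),\qquad\kappa_a\int(Df)^2=(1+o(1))\|f\|_a^2 .
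$$

Thus $\frac12\underline\pi^2\|f\|_a^2\le\langle\psi_w,\psi_{w'}\rangle_a\le C\|f\|_a^2$ for all $w,w'$, which completes (10). By (9), the left side of (11) equals

$$
\lambda^2\iint G(w,w')\langle\psi_w,\psi_{w'}\rangle_a\,\mathsf m(dw)\,\mathsf m(dw'),
$$

and (11) follows.

Let $d(w,w')=\sum_jb_j|w_j-w_j'|$. No coordinate of $W$ is constant, so $\mathbb E[d]\ge c|b|_1$. Now (12) follows from (5) and (11) with $G=1-e^{-d}\ge e^{-pM}d$. ∎

**Remark.** The proof also identifies the strength of self-penalization. For $j\notin S$, let $\Gamma_j(u)$ be the mean absolute difference of two independent draws of $X_j$ given $U=u$. Then

$$
\partial_{\beta_j}F(a,0)=(1+o(1))\,\frac\lambda2\|f\|_a^2\;\frac{\int\Gamma_j\,(Df)^2}{\int(Df)^2}.
$$

To leading order only the conditional spread of the proxy appears. Its correlation with $U$ contributes no negative term.

### 4.3 Rough signals escape

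Let $f^*$ be rough of order $\alpha$. The frequency that the fit resolves is $R=(\lambda\kappa_a)^{-1/(2s)}$.

For $r\ge1$, let $v_r$ be the restriction to $I^s$ of the part of $\bar f$ with frequencies $|\omega|_2\le r$. Summing condition 1 of Definition 1 over dyadic shells gives $\|\partial_Av_r\|_2^2\le C\sum_{1\le2^i\le r}4^{i(|A|-\alpha)}$. Since $\alpha<s$,

$$
\|f^*-v_r\|_2\le Cr^{-\alpha},\qquad\|v_r\|_{\mathbb H}\le Cr^{s-\alpha},\qquad\|v_r\|_-=o(r^{s-\alpha})\ \text{ as }r\to\infty . \tag{13}
$$

For fixed $L\ge1$, and for $m=1$ or $m=\pi_w$, Lemma 1 then gives

$$
\lambda\|m\,v_{R/L}\|_a^2\le\big(CL^{-2(s-\alpha)}+o(1)\big)R^{-2\alpha}. \tag{14}
$$

In the other direction, $\Delta_tv(u)=\int_{[0,t]^s}Dv(u+y)\,dy$ for $v\in\mathbb H$. Condition 2 therefore implies, for small $t$,

$$
c_0t^\alpha\le2^s\|f^*-v\|_2+t^s\|Dv\|_2\qquad(v\in\mathbb H). \tag{15}
$$

**Lemma 2** (Size of the fit). *For small $\lambda$ and $a\in\mathcal K_\delta$,*

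$$
cR^{-2\alpha}\le\lambda\|f\|_a^2\le2\mathcal E(a,0)\le CR^{-2\alpha},\qquad\|z\|_2\le CR^{-\alpha}.
$$

*Proof.* For the upper bounds, use $v_R$ as a competitor and apply (13) and (14). Next apply (15) with $v=f$ and $t=L/R$, where $L$ is a large constant. This gives $\|Df\|_2\ge cR^{s-\alpha}$. By (7), $\lambda\|f\|_a^2\ge\lambda\kappa_a\|Df\|_2^2\ge cR^{-2\alpha}$. ∎

When $s\ge2$, these bounds alone would allow $f$ to oscillate very fast in one coordinate and slowly in the others. We exclude this by testing the normal equation against a smoothed copy of $f$.

**Proposition 2.** *If $f^*$ is rough, the fits escape.*

*Proof.* Fix $k\in S$, $\tau\in(0,1]$ and $L\ge1$.

**Step 1: A smoothing operator.** For $y\in L^2(I)$, define $Py\in H^1(I)$ by

$$
\int(Py)v+\tau\langle Py,v\rangle_{a_k}=\int yv\qquad(v\in H^1(I)).
$$

The operator $P$ is self-adjoint and nonnegative on $L^2(I)$. Taking $v=Py$ and using $\|v\|_2\le\|v\|_{a_k}$ gives $\|Py\|_2\le\|y\|_2/(1+\tau)$ and $\tau\|Py\|_{a_k}^2\le\|y\|_2^2$. For $y\in H^1(I)$, taking $v=y$ then gives $\langle Py,y\rangle_{a_k}\ge\frac12\|y\|_2^2$.

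Let $P$ act in the variable $u_k$. Let $\|\cdot\|_{(k)}$ be the norm of $L^2(I)\otimes\bigotimes_{l\ne k}H_{a_l}$. Its square is equivalent, up to $C_\delta$, to $\sum_{A\not\ni k}\|\partial_A\cdot\|_2^2$. Expanding in an orthonormal basis of $\bigotimes_{l\ne k}H_{a_l}$, we get

$$
\langle v,Pv\rangle_a\ge\tfrac12\|v\|_{(k)}^2,\qquad\|Pv\|_a\le\tau^{-1/2}\|v\|_{(k)} . \tag{16}
$$

**Step 2: A commutator bound.** Let $m\in C^1(I)$, $v=Py$ and $\tilde v=P\tilde y$. The definition of $P$ and (6) give

$$
\int\tilde y\,\big(mPy-P(my)\big)=\tau\big(\langle\tilde v,mv\rangle_{a_k}-\langle v,m\tilde v\rangle_{a_k}\big)=\frac\tau{2a_k}\int m'(v\tilde v'-v'\tilde v).
$$

Since $\|v'\|_2\le(2a_k/\tau)^{1/2}\|y\|_2$, and likewise for $\tilde v$, the commutator $mP-Pm$ has norm at most $C_\delta\sqrt\tau\,\|m'\|_\infty$ on $L^2(I)$. Apply this with $m=\sqrt\rho$ on each line in direction $k$:

$$
\int\rho\,z\,Pz\ge\int(\sqrt\rho z)\,P(\sqrt\rho z)-C_\delta\sqrt\tau\,\|z\|_2^2\ge-C_\delta\sqrt\tau\,R^{-2\alpha}.
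$$

**Step 3: The normal equation.** Write $f=v_{LR}+(f^*-v_{LR})-z$. Using (3) with the test functions $Pf$ and $Pv_{LR}$, we obtain

$$
\lambda\langle f,Pf\rangle_a=\lambda\langle f,Pv_{LR}\rangle_a+\int\rho\,z\,P(f^*-v_{LR})-\int\rho\,z\,Pz .
$$

By Lemma 2, $\lambda\|f\|_a\le CR^{-s-\alpha}$. So (13) and (16) make the first term $o(R^{-2\alpha})$. The second term is at most $CL^{-\alpha}R^{-2\alpha}$. With Step 2 and (16),

$$
\lambda\|f\|_{(k)}^2\le\big(o(1)+CL^{-\alpha}+C_\delta\sqrt\tau\big)R^{-2\alpha}.
$$

Since $L$, $\tau$ and $k$ are arbitrary, $\lambda\|f\|_-^2=o(R^{-2\alpha})$. The lower bound in Lemma 2 finishes the proof. ∎

### 4.4 The radial gradient bound

The flow starts at a point with $b\ne0$, so we need a gradient bound away from the face $b=0$.

**Theorem 3.** *Let $f^*$ be rough of order $\alpha$. There are $\ell_0,c>0$, independent of $\delta$ and $\lambda$, such that for every $\delta$ and all small $\lambda$,*

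$$
\sum_{j\notin S}b_j\,\partial_{\beta_j}F(a,b)\ge c\,\lambda^{\alpha/s}\,|b|_1\qquad\text{whenever }a\in\mathcal K_\delta,\ |b|_1\le\ell_0 .
$$

*Proof.* Let $\beta=(a,b)$ and $\ell=|b|_1\le1$, and keep the notation $d(w,w')=\sum_jb_j|w_j-w_j'|$. Put

$$
\mathcal Q(y,\tilde y)=\mathbb E\big[y\,\tilde y'\,k_\beta(X,X')\,d(W,W')\big],\qquad\zeta=z_\beta-z,\qquad N=\|T_\beta\zeta\|_\beta,\qquad\Lambda=\lambda\ell R^{-2\alpha}.
$$

By (4), the sum in the theorem equals $\mathcal Q(z+\zeta,z+\zeta)/(2\lambda)$. Note that $N^2=\mathbb E[\zeta\zeta'k_\beta]$, and that $|\mathbb E[\zeta v]|\le N\|v\|_\beta$ for $v\in H_\beta$.

**Step 1: The main term.** Inequality (11) with $G=de^{-d}$, together with Lemma 2, gives $\mathcal Q(z,z)\ge c_1\Lambda$ with $c_1>0$ independent of $\delta$.

**Step 2: The quadratic term.** For $t>0$, the Fourier transform of $t|x|e^{-t|x|}$ is $(t^2-\omega^2)/(t^2+\omega^2)$ times that of $e^{-t|x|}$. Hence $(1+t|x|)e^{-t|x|}$ is positive definite, and so is each kernel $(1+b_j|w_j-w_j'|)k_\beta$. Summing over $j$ gives $\mathcal Q(\zeta,\zeta)\ge-pN^2$.

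**Step 3: The cross term.** We have $\mathcal Q(\zeta,z)=\lambda\mathbb E[\zeta v]$, where

$$
v=\int\psi_{w'}\otimes(de^{-d})(\cdot,w')\,\mathsf m(dw').
$$

For $t\le1$, the function $x\mapsto t|x-x_0|e^{-t|x-x_0|}$ and its derivative are bounded by $t$ on $I$. By (6), its squared norm in $H_t$ is at most $2t$. Kernel sections have norm one, so $\|(de^{-d})(\cdot,w')\|_b\le\sum_j\sqrt{2b_j}\le\sqrt{2p\ell}$. By (10) and Lemma 2, $|\mathcal Q(\zeta,z)|\le CN\sqrt\Lambda$. Altogether,

$$
\mathcal Q(z_\beta,z_\beta)\ge c_1\Lambda-CN\sqrt\Lambda-pN^2 . \tag{17}
$$

**Step 4: The bound on $N$.** Subtracting the normal equations at $\beta$ and $(a,0)$ gives

$$
(T_\beta+\lambda)\zeta=(T_{(a,0)}-T_\beta)z=\lambda y,\qquad y=\int\psi_{w'}\otimes\chi_{w'}\,\mathsf m(dw'),\qquad\chi_{w'}=1-e^{-d(\cdot,w')}.
$$

Here $\|\chi_{w'}\|_\infty\le\ell$. By the reproducing property and (6),

$$
\|\chi_{w'}\|_b^2=\|1\|_b^2-1=\prod_j(1+b_j/2)-1\le\ell .
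$$

Fix $L\ge1$ and split $y=y_1+y_2$, where

$$
y_1=\int\pi_{w'}(f-v_{R/L})\otimes\chi_{w'}\,\mathsf m(dw'),\qquad y_2=\int\big(\psi_{w'}-\pi_{w'}f+\pi_{w'}v_{R/L}\big)\otimes\chi_{w'}\,\mathsf m(dw').
$$

Since $|y_1|\le\ell|f-v_{R/L}|$, Lemma 2 and (13) give $\lambda\mathbb E[y_1^2]\le C\ell L^{2\alpha}\Lambda$. By (10), (14) and Lemma 2, $\lambda^2\|y_2\|_\beta^2\le(CL^{-2(s-\alpha)}+o(1))\Lambda$.

Testing the equation for $\zeta$ against $\zeta$ gives

$$
N^2+\lambda\mathbb E[\zeta^2]=\lambda\mathbb E[\zeta y]\le\lambda\,\mathbb E[\zeta^2]^{1/2}\,\mathbb E[y_1^2]^{1/2}+\lambda N\|y_2\|_\beta .
$$

By Cauchy–Schwarz,

$$
N^2\le\lambda\mathbb E[y_1^2]+\lambda^2\|y_2\|_\beta^2\le\big(C\ell L^{2\alpha}+CL^{-2(s-\alpha)}+o(1)\big)\Lambda .
$$

Choose $L$ large and then $\ell_0$ small, both independently of $\delta$. For small $\lambda$, the right side of (17) is then at least $c_1\Lambda/2$. Finally, $R^{-2\alpha}=(\lambda\kappa_a)^{\alpha/s}\ge(2M)^{-\alpha}\lambda^{\alpha/s}$. ∎

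## 5 Gradient Dynamics and Global Minimizers

Let $\Omega(\epsilon)$ be the event that $|\nabla F_n-\nabla F|_\infty\le\epsilon\lambda$ throughout $\mathcal B$. On this event,

$$
|(F_n-F)(\beta)-(F_n-F)(\tilde\beta)|\le\epsilon\lambda|\beta-\tilde\beta|_1\le\epsilon pM\lambda . \tag{18}
$$

The following lemma is proved in Appendix A.

**Lemma 3** (Concentration). *For $q\in\{1,2\}$ and $\lambda,\epsilon\in(0,1]$, we have $\mathbb P(\Omega(\epsilon))\ge1-Ce^{-cn\epsilon^2\lambda^6}$, where $c,C$ depend only on $p,M,M_Y$.*

### 5.1 Rough signals

We first show that sublevel sets retain every relevant variable.

**Lemma 4.** *Let $q=1$ and let $f^*$ be rough of order $\alpha$. For each $K>0$ there is $\delta>0$ such that, for small $\lambda$, every $(a,b)\in\mathcal B$ with $\mathcal E(a,b)\le K\lambda^{\alpha/s}$ has $a\in\mathcal K_\delta$.*

*Proof.* By Assumption 2 and (7),

$$
2\mathcal E(\beta)\ge\int\big(c\|f^*-g_\beta(\cdot,w)\|_2^2+\lambda\|g_\beta(\cdot,w)\|_a^2\big)\,\mathsf m(dw).
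$$

So some slice $v=g_\beta(\cdot,w)$ has $\|f^*-v\|_2^2\le CK\lambda^{\alpha/s}$ and, by (7), $\|Dv\|_2^2\le2K\lambda^{\alpha/s-1}\prod_k(2a_k)$. Inequality (15) with $t=L\lambda^{1/(2s)}$ becomes

$$
c_0L^\alpha\le C\sqrt K+L^s\Big(2K\prod_k(2a_k)\Big)^{1/2}.
$$

Taking $L$ large in terms of $K$ bounds $\prod_ka_k$ from below. Each $a_k$ is at most $M$, so each is bounded from below. ∎

**Proof of Theorem 1A.** Put $r_0=\min\{M,\ell_0/(2p)\}$, fix $\beta^0=(a^0,b^0)\in(0,r_0]^p$, and work on $\Omega(1)$.

Using $f_{a^0}\otimes1$ as a competitor gives $\mathcal E(\beta^0)\le\|1\|_{b^0}^2\,\mathcal E(a^0,0)$. By Lemma 2 and (18), there is a constant $K$ such that, for small $\lambda$, $\mathcal E\le K\lambda^{\alpha/s}$ on the set $\{F_n\le F_n(\beta^0)\}$. Lemma 4 gives $\delta$ such that $a\in\mathcal K_\delta$ on this set. The set contains the whole trajectory and all global minimizers, so their supports contain $S$.

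Every $\eta\in N_{\mathcal B}(\beta)$ satisfies $\beta_j\eta_j\ge0$ for all $j$. Also $\lambda=o(\lambda^{\alpha/s})$. By (2) and Theorem 3, for almost every $t$ with $|b(t)|_2\le\ell_0/\sqrt p$,

$$
\frac12\frac{d}{dt}|b|_2^2\le-\sum_{j\notin S}b_j\,\partial_{\beta_j}F_n\le-(c\lambda^{\alpha/s}-\lambda)|b|_1\le-\frac c2\lambda^{\alpha/s}|b|_2 .
$$

Initially $|b|_2\le\ell_0/(2\sqrt p)$. Therefore $|b|_2$ never increases, reaches zero by time $C\lambda^{-\alpha/s}$, and stays there.

For $a\in\mathcal K_\delta$, inequality (12), Lemma 2 and (18) give $F_n(a,b)-F_n(a,0)\ge(c\lambda^{\alpha/s}-\lambda)|b|_1$. Hence every global minimizer has $b=0$. Lemma 3 supplies the probability. ∎

### 5.2 One relevant variable

**Proof of Theorem 1B.** Since $\mathbb H$ is dense in $L^2$, we have $f_a\to f^*$ in $L^2$, uniformly over $a\in\mathcal K_\delta$. If $\|f_a\|_{\mathbb H}$ stayed bounded along a sequence with $\lambda\to0$, weak compactness would give $f^*\in\mathbb H$. So $\|f_a\|_{\mathbb H}\to\infty$ uniformly, while $\|f_a\|_-=\|f_a\|_2$ is bounded. The fits therefore escape. By (12) and (18), on $\Omega(1)$ and for small $\lambda$, every global minimizer with $a\ge\delta$ has $b=0$.

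It remains to find $\delta$ such that no global minimizer has $a<\delta$. Let $f$ and $z$ be the fit and residual at $(M,0)$. Take any $\beta=(a,b)\in\mathcal B$ and any $v$ with $\|v\|_\beta\le1$. By (7), each slice satisfies $\|v(\cdot,w)\|_{\mathbb H}\le C$ and $\|Dv(\cdot,w)\|_2\le\sqrt{2a}$. Then (3) and Lemma 1 give

$$
\mathbb E[zv]=\lambda\int\langle f,\pi_wv(\cdot,w)\rangle_M\,\mathsf m(dw)\le\lambda\|f\|_M\big(C\sqrt a+o(1)\big),
$$

uniformly in $\beta$ and $v$. Thus, for a small fixed $\delta$, all $a<\delta$ and small $\lambda$,

$$
\mathbb E[zz'k_\beta]=\|T_\beta z\|_\beta^2\le\tfrac12\lambda^2\|f\|_M^2 .
$$

On the other hand, $\mathbb E[zz'k_{(M,0)}]=\lambda^2\|f\|_M^2$. By (5), $F(\beta)-F(M,0)\ge\frac\lambda4\|f\|_M^2$. For small $\lambda$ this exceeds the error $pM\lambda$ in (18), so $\beta$ does not minimize $F_n$. ∎

## 6 Signals That Keep Their Proxies

Suppose $X_j$ is a $\phi$-proxy. Then $|X_j-X_j'|^q=\frac12\big(1-(2X_j-1)(2X_j'-1)\big)$ and $\mathbb E[2X_j-1\mid U]=\phi(U)$. By (4) and (9), for either value of $q$,

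$$
\partial_{\beta_j}F(a,0)=\frac\lambda4\big(\|f\|_a^2-\|\psi[\phi]\|_a^2\big). \tag{19}
$$

At a stationary point with $\beta_j=0$, the corresponding derivative of $F_n$ is nonnegative. We show that $\psi[\phi]$ is too large for this.

### 6.1 Laplace kernel

**Lemma 5.** *Let $q=1$ and $a\in(0,M]^s$. Let $f^*\in\mathbb H$ be nonzero with $\mathbb E[f^*(U)]=0$. There are a polynomial $\phi$ with $\|\phi\|_\infty<1$ and a function $v\in\mathbb H$ such that*

$$
\langle f^*,\phi v\rangle_a>\|f^*\|_a\|v\|_a . \tag{20}
$$

*Proof.* Suppose not. By scaling,

$$
|\langle f^*,\phi v\rangle_a|\le\|\phi\|_\infty\|f^*\|_a\|v\|_a
$$

for all polynomials $\phi$ and all $v\in\mathbb H$. Take $v=1$. The Riesz representation theorem gives a finite signed measure $\nu$ on $I^s$ with $\langle f^*,y\rangle_a=\int y\,d\nu$ for all polynomials $y$, and by density for all $y\in\mathbb H$. In particular $f^*=\int k_a(\cdot,u)\,\nu(du)$.

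Taking the supremum over $v$ now yields

$$
\iint k_a(u,u')\phi(u)\phi(u')\,d\nu\,d\nu\le\iint k_a\,d\nu\,d\nu\qquad\text{whenever }\|\phi\|_\infty\le1 .
$$

Let such polynomials converge to $d\nu/d|\nu|$ in $L^1(|\nu|)$. The limiting inequality says that $\iint k_a\,d\nu_+\,d\nu_-\le0$. Since $k_a>0$, the measure $\nu$ has one sign. So $f^*$ has one strict sign, which contradicts $\mathbb E[f^*(U)]=0$. ∎

**Proof of Theorem 2A.** The proxy need only work at one value of $a$, which we identify first.

Let $\Phi(a)=\|f^*\|_a^2$ on $(0,M]^s$. By (6), $\Phi$ is a sum of monomials $\prod_ka_k^{\gamma_k}$, with $\gamma\in\{-1,0,1\}^s$ and nonnegative coefficients. The exponent $(1,\dots,1)$ has coefficient $2^{-s}\|f^*\|_2^2>0$. Changing its $k$th entry to $-1$ gives coefficient $2^{-s}\|\partial_kf^*\|_2^2>0$. These exponents span $\mathbb R^s$, so $\Phi$ is strictly convex in $\log a$. By (7), $\Phi\to\infty$ when some $a_k\to0$. Hence $\Phi$ has exactly one constrained stationary point $a^*\in(0,M]^s$. Take $\phi$ and $v$ from Lemma 5 at $a^*$.

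Fix $\beta^0$. By Lemma 3, it suffices to find $\epsilon$ and $\lambda_0$ such that, on $\Omega(\epsilon)$ with $\lambda\le\lambda_0$, no stationary point $(a,0)$ has $F_n(a,0)\le F_n(\beta^0)$. Suppose instead that such points $(a^i,0)$ exist along sequences $\epsilon_i,\lambda_i\to0$. Let $f_i$ be the population fits at these points. Passing to a subsequence, assume $a^i\to\bar a$.

We have $\mathcal E(\beta^0)\le\frac{\lambda_i}2\|f^*\otimes1\|_{\beta^0}^2$, so (18) gives $\mathcal E(a^i,0)=O(\lambda_i)$. Thus $f_i\to f^*$ in $L^2$ and $\|f_i\|_{a^i}$ is bounded. If $\bar a_k=0$, then (7) would give $\partial_kf^*=0$. Hence $\bar a\in(0,M]^s$, and $f_i\to f^*$ weakly in $\mathbb H$. Optimality gives $\|f_i\|_{a^i}\le\|f^*\|_{a^i}$, so the convergence is strong.

The smooth function $a\mapsto\frac12\mathbb E[(f^*-f_i)^2]+\frac{\lambda_i}2\|f_i\|_a^2$ lies above $\mathcal E(a,0)$ on $(0,\infty)^s$ and touches it at $a^i$. The two gradients agree there. Therefore

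$$
\lambda_i^{-1}\nabla_aF_n(a^i,0)\to\tfrac12\nabla\Phi(\bar a).
$$

Stationarity passes to the limit, so $\bar a=a^*$. Finally, (8), (19) and (20) give

$$
\limsup_i\ \lambda_i^{-1}\partial_{\beta_p}F_n(a^i,0)\le\frac14\Big(\|f^*\|_{a^*}^2-\frac{\langle f^*,\phi v\rangle_{a^*}^2}{\|v\|_{a^*}^2}\Big)<0 .
$$

This contradicts stationarity. ∎

**Remark.** For the linear signal in the introduction, $\Phi(a)=\frac14+\frac a{24}+\frac1{2a}$ and $a^*=M=1$. With $\phi=\frac32f^*$ and $v=1$, the squared ratio of the two sides of (20) is $19/16$. The proof above therefore applies to that design. The claim about the sign function follows from Theorem 1B.

### 6.2 Gaussian kernel

**Proof of Theorem 2B.** Put $x_k=u_k-\frac12$. For $\gamma\in\mathbb N_0^s$, define

$$
e_{\gamma,a}(u)=\prod_k\frac{(2a_k)^{\gamma_k/2}}{\sqrt{\gamma_k!}}\,x_k^{\gamma_k}e^{-a_kx_k^2}.
$$

Then $k_a(u,u')=\sum_\gamma e_{\gamma,a}(u)e_{\gamma,a}(u')$. The nonzero functions $e_{\gamma,a}$ form an orthonormal basis of $H_a$, and every element of $H_a$ extends to an entire function (Steinwart et al., 2006).

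Fix $\beta^0$. As before, suppose that along a sequence $\lambda_i\to0$ there are samples in $\Omega(1)$ with stationary points $(a^i,0)$ satisfying $F_n(a^i,0)\le F_n(\beta^0)$. The space $H_{\beta^0}$ is dense in $C(I^p)$, so $\mathcal E(\beta^0)\to0$. By (18), the population fits $f_i$ converge to $f^*$ in $L^2$. For large $i$, all $a^i_k$ are then positive and $\|f_i\|_{a^i}$ is bounded away from zero.

Write $f_i/\|f_i\|_{a^i}=\sum_\gamma\theta^i_\gamma e_{\gamma,a^i}$, where $\theta^i$ is a unit vector in $\ell^2$. Multiplying $e_{\gamma,a}$ by $x_k$ raises $\gamma_k$ by one and produces the factor $\sqrt{(\gamma_k+1)/(2a_k)}$. By (8),

$$
\|\psi[\phi_k]\|_{a^i}^2=\frac{\varrho^2}{2a^i_k}\,\|f_i\|_{a^i}^2\sum_\gamma\gamma_k(\theta^i_\gamma)^2 .
$$

Stationarity and (19) bound the left side by $\|f_i\|_{a^i}^2+4$. Hence

$$
\sum_\gamma\gamma_k(\theta^i_\gamma)^2\le C\varrho^{-2}a^i_k\qquad\text{for every }k .
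$$

This bound makes $(\theta^i)$ precompact in $\ell^2$. Along a subsequence, $a^i\to\bar a$ and $\theta^i\to\bar\theta$, a unit vector. The same bound shows that $\bar\theta_\gamma=0$ whenever $\gamma_k>0$ and $\bar a_k=0$ for some $k$.

It follows that $v=\sum_\gamma\bar\theta_\gamma e_{\gamma,\bar a}$ is a nonzero entire function, and that $f_i/\|f_i\|_{a^i}\to v$ pointwise and boundedly. Since $f_i\to f^*$ in $L^2$, the function $f^*$ is a multiple of $v$. This contradicts the hypothesis, and Lemma 3 completes the proof. ∎

## 7 Discussion

For the Laplace kernel, self-penalization can rest on roughness of the signal in place of independence of the noise. Misspecification slows the convergence of kernel ridge regression, and here the same slowness makes the implicit penalty dominate whatever a proxy can offer.

The closest earlier results are those of Jordan et al. (2021) and Ruan et al. (2025). The first paper allows weak dependence for its metric learning objective, but assumes independence for (1). The second shows that population global minimizers have support $S$ under independence, and that nontrivial stationary points discard independent Gaussian noise. Chen et al. (2023) learn a full linear map and obtain exact low rank from a linear growth bound of the same kind as (12). They reach correlated Gaussian designs through a linear invariance that coordinate weights do not have. Li and Ruan (2025) identify two opposing effects in the first variation at a degenerate map, in the spirit of (19). Ruan et al. (2021) show that the Laplace kernel detects signals that the Gaussian kernel misses. Theorems 1A and 2B separate the two kernels with respect to false positives.

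Selection consistency for the Lasso and for multiple kernel learning is governed by irrepresentable conditions (Zhao and Yu, 2006; Bach, 2008). Theorem 2A shows that (1) also needs a condition on the design when it is well specified. Other procedures handle dependent features by subset search (Chen et al., 2017), thresholded gradients (He et al., 2018) or stepwise dependence measures (Azadkia and Chatterjee, 2021). Bertin and Lecué (2008) tame the design by applying the Lasso in a small window. For rough signals, (1) performs a comparable localization by itself. Analytically, Lemma 1 and Proposition 1 adapt the idea behind the inequality of Gårding (1953), that commutators with smooth multipliers are of lower order.

Several limitations remain. For $s\ge2$ we do not classify the signals that lie outside $\mathbb H$ but violate Definition 1, such as additive step functions. The dimension is fixed, and $r_0$ and $\lambda_0$ depend on the distribution. We have not optimized the exponent in $n\lambda^6$, and we treat only the Laplace and Gaussian kernels, not their scale mixtures.

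## A Concentration: Proof of Lemma 3

Write $\|\cdot\|$ for the norm of $H^1(I)^{\otimes p}$. This space is an RKHS with a bounded kernel. As in (7), $\|v\|\le C\|v\|_\beta$ for all $\beta\in\mathcal B$.

It is also an algebra: $\|vy\|\le C\|v\|\|y\|$. Indeed, for disjoint sets $A$ and $B$,

$$
|\partial_Av\,\partial_By|\le\sup_{x_{A^c}}|\partial_Av|\cdot\sup_{x_{B^c}}|\partial_By| .
$$

The two factors depend on disjoint sets of variables, and their $L^2$ norms are at most $C\|v\|$ and $C\|y\|$.

Define

$$
\xi=\sup_{\|v\|\le1}|(\widehat{\mathbb E}-\mathbb E)[v]|+\sup_{\|v\|\le1}|(\widehat{\mathbb E}-\mathbb E)[Yv]| .
$$

Each term is the norm of an average of independent, centered, bounded vectors in a Hilbert space. So $\mathbb E[\xi]\le C/\sqrt n$, and McDiarmid's inequality gives $\mathbb P(\xi>t)\le Ce^{-cnt^2}$.

Fix $\beta$, and let $g$ and $\hat g$ be the population and empirical fits. Comparison with the zero function gives $\|g\|_\beta\le M_Y/\sqrt\lambda$, so

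$$
|(\widehat{\mathbb E}-\mathbb E)[(Y-g)v]|\le C\xi\lambda^{-1/2}\|v\| .
$$

Subtract the two normal equations, tested against $h=\hat g-g$:

$$
\widehat{\mathbb E}[h^2]+\lambda\|h\|_\beta^2=(\widehat{\mathbb E}-\mathbb E)[(Y-g)h]\le C\xi\lambda^{-1/2}\|h\|_\beta .
$$

This yields $\widehat{\mathbb E}[h^2]\le C\xi^2/\lambda^2$.

Define signed measures by $\nu(v)=\mathbb E[(Y-g)v]$ and $\hat\nu(v)=\widehat{\mathbb E}[(Y-\hat g)v]$. Both have total variation at most $M_Y$, again by comparison with zero. The bounds above give $|(\hat\nu-\nu)(v)|\le C\xi\lambda^{-1}\|v\|$.

Let $J(x,x')=k_\beta(x,x')|x_j-x_j'|^q$. For each $x'$, this is a product of one-variable functions that are uniformly bounded and uniformly Lipschitz. Hence $\|J(\cdot,x')\|\le C$. By (4) and the symmetry of $J$,

$$
|\partial_{\beta_j}F_n-\partial_{\beta_j}F|=\frac1{2\lambda}\Big|\iint J\,d(\hat\nu-\nu)\,d(\hat\nu+\nu)\Big|\le\frac{C\xi}{\lambda^2},
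$$

uniformly over $\beta\in\mathcal B$. Thus $\Omega(\epsilon)$ holds whenever $\xi\le\epsilon\lambda^3/C$. ∎

## B Verification of the Examples

If $g$ is bounded, compactly supported and of bounded variation on $\mathbb R^s$, then $\|g(\cdot+h)-g\|_2^2\le C|h|_2$. Average over $h\sim N(0,r^{-2}\mathrm{Id})$ and apply Plancherel's theorem. This gives

$$
\int_{|\omega|_2>r}|\mathcal Fg|^2\le C/r . \tag{21}
$$

**Example 1.** Condition 1 of Definition 1 is (21) for the extension of $f^*$ by zero.

The jump hypothesis means that, near an interior point $u_0$, we have $f^*=g_0+g_1\mathbf 1\{\varphi>0\}$. Here $g_0$ and $g_1$ are continuous with $g_1(u_0)\ne0$, and $\varphi$ is $C^1$ with $\varphi(u_0)=0$ and $\nabla\varphi(u_0)$ oblique. After reflecting coordinates, $\partial_k\varphi\ge c_2>0$ near $u_0$ for every $k$.

Consider the points $u$ in a small fixed ball around $u_0$ with $c_2t/2<\varphi(u+t\mathbf 1)<c_2t$. They form a set of measure at least $ct$. For each of them, $u+t\mathbf 1$ is the only vertex of $u+\{0,t\}^s$ at which $\varphi$ is positive. So $|\Delta_tf^*(u)|\ge|g_1(u_0)|/2$ for small $t$. This gives $\|\Delta_tf^*\|_2^2\ge ct$.

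**Example 2.** Here $f^*$ is the restriction of a continuous function on $\mathbb R^s$ with finitely many affine pieces. Multiply that function by a smooth compactly supported cutoff equal to one on the cube. The first derivatives of the product satisfy (21), which gives condition 1 with $\alpha=\frac32$.

Near a generic point of the oblique crease, $f^*$ is an affine function plus a nonzero multiple of $\max(\varphi,0)$, with $\varphi$ affine. Since $s\ge2$, the operator $\Delta_t$ annihilates affine functions. On the set used in Example 1 we therefore have $|\Delta_tf^*|\ge ct$. Hence $\|\Delta_tf^*\|_2^2\ge ct^3$. ∎
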